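\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Wc}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\rp}{\circledast}

\begin{document}
\begin{center}
\textbf{\large Solving the Schr\"odinger equation on a hyperbolic cross\\ in quasi-linear total time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Matrix-free Hermite methods for the linear Schr\"odinger equation apply an approximate Hamiltonian at a cost proportional to the size of the basis, but they apply it many times. We show that the complete propagation over a fixed time interval can be done at that cost, up to logarithmic factors. The dimension is fixed and the domain is the whole space. The Hamiltonian is a sum of quadratic operators in separate groups of variables and a bounded time-dependent potential that may couple all variables. The potential is accessed through point values. It needs the same order of mixed spatial smoothness as the initial data, jointly with a corresponding smoothness in time. For every positive order of smoothness, the algorithm attains the approximation rate of the hyperbolically reduced basis. The resulting cost exponent, in real arithmetic, is optimal among deterministic methods, and the smoothness in time cannot be lowered. The method rests on a representation of the propagator in a Gaussian frame that has about as many entries as the wave function has coefficients, and that can be squared at the same cost.

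\section*{Introduction}
The subject of this paper is the total cost of solving
\begin{align}\label{eq:S}
 i\,\partial_t\psi(x,t)=H_0\psi(x,t)+W(x,t)\psi(x,t),\qquad \psi(\cdot,0)=\psi_0,\qquad 0\le t\le T,
\end{align}
where $x=(x_1,\dots,x_N)$ with $x_l\in\R^d$. The potential $W$ is real and bounded, and $H_0=\sum_lH_l$, where $H_l$ is the Weyl quantization of a real quadratic form in the position and momentum of $x_l$. The basic case is $d=1$ with $H_0=-\frac12\Delta$ or $H_0=\frac12(-\Delta+|x|^2)$. The choice $d=3$ describes $N$ particles, and $N=1$ admits any quadratic form.

For solutions of mixed smoothness, a Hermite basis indexed by a hyperbolic cross $\Kc$ of order $K$ gives an error $\Oc(K^{-\beta})$, where $\beta$ is the order of decay of the coefficients; see \cite{L08}, Chapter III.1. Much work has gone into making a single time step cheap. Starting from an idea in \cite{FGL09}, Brumm \cite{B15} approximates the product of the Galerkin matrix and a vector in $\Oc(|\Kc|)$ operations. His method needs a potential much smoother than the solution, and a solution confined to a cube. He leaves open how the basis size, the step size and the number of Lanczos steps should be related. Other approaches use Smolyak quadrature \cite{AC09}, splitting on sparse grids or lattices \cite{G07,SSN19}, or low-rank formats \cite{BJSV26}. For a recent spatial error analysis with Coulomb potentials, see \cite{MZ25}.

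A cheap step does not give a cheap propagation. To reach the error $K^{-\beta}$, the error bound of an integrator of fixed order calls for a number of steps that is a power of $K$. A polynomial method such as Lanczos needs at least $cK$ matrix-vector products in the worst case, whatever its parameters (Section \ref{sec:lower}). For parabolic equations, space-time methods solve the whole evolution problem at the cost of a stationary one \cite{SS09}. They rely on parabolic smoothing, and we know of no counterpart for \eqref{eq:S} under finite mixed smoothness.

We prove such a counterpart. Let $\psi_0$ have Hermite coefficients decaying with order $\beta>0$, which amounts to $2\beta$ derivatives and moments in each $x_l$. Let $W$ have bounded mixed smoothness of order $2\beta$ in each $x_l$ and $\beta/d$ in $t$. Then the projection of $\psi(T)$ onto the reduced basis can be computed with error $\Oc(K^{-\beta})$ in
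\[
 \Oc\big(|\Kc|\,(\log K)^{\kappa N}\big),\qquad\kappa=\kappa(\beta,d),
\]
operations, including all evaluations of $W$ and all precomputation (Theorem \ref{thm:main}).

The reason is a counting argument, which we sketch for $N=d=1$ and time-independent $W$. The part of $\psi_0$ at distance $a$ from the origin of phase space has size $a^{-2\beta}$ and consists of $a^2$ wave packets. The part of $W$ at frequency $b$ has size $b^{-2\beta}$ and scatters each packet into $b^2$ others. Only pairs with $a^2b^2\le K$ matter. Hence, after the flow of $H_0$ is factored out, the entire propagator has about $K$ relevant entries. In a product of two propagators, only triples with $a^2b_1^2b_2^2\le K$ matter, so the product also takes about $K$ operations. We start from a very small time step and double it $\Oc(\log K)$ times. The main task of the analysis is to keep the logarithmic losses of the individual doublings from multiplying.

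Several ingredients are known. Repeated squaring of a compressed solution operator was used by Engquist, Osher and Zhong \cite{EOZ94} with wavelets, and by Demanet and Ying \cite{DY09} with wave atoms for waves in smooth media. These are the closest algorithms to ours, and both treat time-independent coefficients. Cordero, Gr\"ochenig, Nicola and Rodino \cite{CGNR14} showed by a Dyson expansion that perturbed quadratic flows are almost diagonal in Gabor frames along the classical flow; see also \cite{CNR12}. We measure off-diagonal decay by approximation with banded matrices, as in \cite{GK10}. Our reduced product is a matrix version of the sparse products of Faou, Nobile and Vuillot \cite{FNV12}, and our quadrature follows Smolyak \cite{S63}. Treating the starting time as an additional variable goes back to \cite{H74}; see also \cite{PKM94}. What is new is a single hyperbolic truncation in the position of a packet, its displacement and the temporal frequency, together with the proof that it is stable under doubling at no loss of smoothness.

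The result has limitations. The constants depend on $N$, $d$ and $T$, and the power of the logarithm grows linearly with $N$, as it does for $|\Kc|$. We count exact operations on real numbers and do not study rounding. The parameters are chosen for short proofs, and we report no numerical experiments.

Section \ref{sec:setting} gives the assumptions and the main theorem. Section \ref{sec:frame} introduces the discretization in phase space, and Section \ref{sec:alg} the algorithm and its cost. The passage to and from Hermite coefficients is treated in Section \ref{sec:hermite}. Section \ref{sec:error} contains the error analysis and Section \ref{sec:lower} the lower bounds.

\section{Setting and main result}\label{sec:setting}
\subsection{Hermite basis with reduced index set}
Let $D=Nd$ and $\N=\{0,1,\dots\}$. For a multi-index, $|\cdot|$ is the sum of its entries. Let $\varphi_k$, with $k=(k_1,\dots,k_N)$ and $k_l\in\N^d$, be the orthonormal tensor-product Hermite functions on $\R^D$. We set
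\[
 \langle k\rangle=\prod_{l=1}^N(1+|k_l|),\qquad \Kc=\{k:\langle k\rangle\le K+1\},\qquad
 \|u\|_\beta^2=\sum_k\langle k\rangle^{2\beta}|(u,\varphi_k)|^2 .
\]
For $d=1$, this is the index set of \cite{B15}, and $\|u\|_\beta<\infty$ is the $\ell^2$ form of the decay assumed there. Norms without a subscript are $L^2$ norms, $\ell^2$ norms or the induced operator norms. We have $|\Kc|\ge K^d/d!$. The orthogonal projection $\Pi_\Kc$ onto the span of $\{\varphi_k\}_{k\in\Kc}$ satisfies $\|u-\Pi_\Kc u\|\le K^{-\beta}\|u\|_\beta$.

\subsection{Assumption on the potential}
We write $W\in\Wc^\beta(B)$ if, on $\R^D\times\R$,
\begin{align}\label{eq:class}
 W=\sum_{m=(m_0,\dots,m_N)\in\N^{N+1}}W_m,\qquad \|W_m\|_\infty\le B\,4^{-\beta|m|},
\end{align}
where $W_m$ is real and has its Fourier transform supported in
\[
 |\omega|\le4^{dm_0},\qquad |\xi_l|_\infty\le2^{m_l},\quad 1\le l\le N.
\]
Here $\omega$ is dual to $t$ and $\xi_l$ to $x_l$. This is the H\"older--Nikol'skii class of mixed smoothness $\beta/d$ in $t$ and $2\beta$ in each $x_l$; cf.\ \cite{DTU18}. A Littlewood--Paley decomposition gives \eqref{eq:class} whenever the derivatives $\partial_t^{a_0}\partial_{x_1}^{a_1}\cdots\partial_{x_N}^{a_N}W$ with $a_0\le\lceil\beta/d\rceil$ and $|a_l|\le\lceil2\beta\rceil$ are bounded. No decay or product structure is required.

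If the solution is confined to a cube, as in \cite{B15}, an unbounded potential $\widehat W$ may be replaced by a version $W$ that is smoothly cut off outside the cube. By Duhamel's formula, this changes the solution $\widehat\psi$ by at most $\int_0^T\|(\widehat W-W)\widehat\psi\|\,dt$.

\subsection{Main result}
Let $U(t,s)$ be the unitary propagator of \eqref{eq:S}. An \emph{operation} is an arithmetic operation, comparison or rounding of real numbers, a memory access, or an evaluation of an elementary function or of $W$ at one point.

\begin{theorem}\label{thm:main}
Fix $N,d\ge1$, $H_0$ as in \eqref{eq:S}, and $\beta,B,T>0$. There are a constant $C$ depending on these data, an exponent $\kappa=\kappa(\beta,d)$, and a deterministic algorithm with the following property. Let $K\ge3$, $W\in\Wc^\beta(B)$ and $\|\psi_0\|_\beta<\infty$. From the coefficients of $\Pi_\Kc\psi_0$, the algorithm computes in at most
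\[
 C\,K^d(\log K)^{\kappa N}
\]
operations the coefficients of a function $\tilde\psi\in\operatorname{span}\{\varphi_k\}_{k\in\Kc}$ such that
\begin{align}
 \|\tilde\psi-\Pi_\Kc\psi(T)\|&\le C\,K^{-\beta}\|\psi_0\|_\beta,\label{eq:main1}\\
 \|\tilde\psi-\psi(T)\|&\le C\,K^{-\beta}(\log K)^{\kappa N}\|\psi_0\|_\beta.\label{eq:main2}
\end{align}
\end{theorem}

By \eqref{eq:main1}, the error exceeds that of the best approximation from the reduced basis by at most $CK^{-\beta}\|\psi_0\|_\beta$. The same therefore holds in comparison with the exact Galerkin solution.

\subsection{Normalization and conventions}
Rescaling time, we assume $T=1$. We may also assume that all $W_m$ are $2\pi$-periodic in $t$. To see this, take a piecewise elementary $\vartheta\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$, and replace $W$ by the periodization of $\vartheta W$. We can write $\vartheta=\sum_{j\ge0}\vartheta_j$, where $\vartheta_j$ is real, has spectrum in $|\omega|\le4^{dj}$, and satisfies $\sum_{\nu\in\Z}|\vartheta_j(t+2\pi\nu)|\le C4^{-\beta j}$. Assign the periodization of $\vartheta_jW_m$ to the index $(\max(j,m_0)+1,m_1,\dots,m_N)$. This gives \eqref{eq:class} with a new $B$, because
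\begin{align}\label{eq:max}
 \sum_{j,j'\ge0:\ \max(j,j')=s}4^{-\beta(j+j')}\le C\,4^{-\beta s}.
\end{align}

The algorithm has an integer parameter $n\ge n_0$, with $n_0$ sufficiently large. We put
\[
 \eps=4^{-\beta n},\qquad\Lambda=4^{dn}.
\]
The constants $C,c>0$ and $n_0$ depend only on the data fixed in Theorem \ref{thm:main}. We write $a\lesssim b$ if $a\le Cn^{\kappa N}b$ for some $\kappa=\kappa(\beta,d)$. The goal is an error $\lesssim\eps$ at a cost $\lesssim\Lambda$.

A quantity is \emph{negligible} if it is at most $Ce^{-cn^2}$. It remains so after multiplication by $2^{\Oc(n)}$. We write $X\approx Y$ if $\|X-Y\|$ is negligible. For vectors, this is meant relative to the norm of the input.

In the analysis only, we use $W^\circ=\sum_{|m|\le n}W_m$ and the propagator $U^\circ$ of $H_0+W^\circ$. By \eqref{eq:class} and Duhamel's formula,
\begin{align}\label{eq:circ}
 \|W-W^\circ\|_\infty\lesssim\eps,\qquad\|U(1,0)-U^\circ(1,0)\|\lesssim\eps .
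\end{align}

\section{Discretization in phase space}\label{sec:frame}
\subsection{Gaussian frame}
Let $h=1/n$ and $Z=(h\Z)^{2D}$. A point $z=(q,p)\in Z$ has blocks $z_l=(q_l,p_l)\in\R^{2d}$. Define
\[
 g_z(x)=\Big(\frac{h^2}{2\pi}\Big)^{D/2}\varphi_0(x-q)\,e^{ip\cdot x},\qquad Gu=\big((u,g_z)\big)_{z\in Z}.
\]
For $D=1$, Poisson summation in $p$ gives
\[
 G^*Gu(x)=\sum_{\nu\in\Z}e^{-(\pi\nu n)^2}u(x-2\pi\nu n)\ \frac h{\sqrt\pi}\sum_{q\in h\Z}e^{-(x-q-\pi\nu n)^2}.
\]
By Poisson summation in $q$, the last factor is $1+\Oc(e^{-\pi^2n^2})$. Taking tensor products, we obtain $G^*G\approx I$ for all $D$. The matrices $\Mc(A)=GAG^*$ therefore satisfy $\Mc(A)\Mc(A')\approx\Mc(AA')$ and $\Mc(A)G\approx GA$ for operators of norm at most $C$.

For multiplication by a function $f$, the entries are
\begin{align}\label{eq:entry}
 \Mc(f)_{z'z}=\Big(\frac{h^2}{2\pi^{3/2}}\Big)^{D}e^{-|q'-q|_2^2/4}\int f(x)\,e^{-|x-\bar q|_2^2}e^{-i\theta\cdot x}\,dx,
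\end{align}
where $\bar q=(q+q')/2$ and $\theta=p'-p$. A bounded function of one variable with spectrum in $[-\lambda,\lambda]$ is entire and satisfies $|f(x+iy)|\le e^{\lambda|y|}\|f\|_\infty$. Shifting the contour by $(|\theta|-\lambda)_+/2$ gives
\begin{align}\label{eq:contour}
 \Big|\int f(x)\,e^{-(x-\bar q)^2}e^{-i\theta x}dx\Big|\le\sqrt\pi\,\|f\|_\infty\,e^{-(|\theta|-\lambda)_+^2/4}.
\end{align}
In several variables, with spectrum in a box, the same argument gives one such Gaussian factor for each variable.

Let $U_0(t)=e^{-itH_0}$, and let $S_t$ be the linear classical flow of $H_0$, which acts on each block $z_l$ separately. We use two standard facts (\cite{F89}, Chapter 4). Conjugation by $U_0(t)$ turns the phase space translation by $z$ into the translation by $S_tz$. Moreover, $U_0(t)\varphi_0$ is a Gaussian with parameters given explicitly by $S_t$. Thus each entry of $\Mc(U_0(t))$ is a Gaussian integral that takes $\Oc(1)$ operations, and
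\[
 |\Mc(U_0(t))_{z'z}|\le Ce^{-c|z'-S_tz|_2^2},\qquad0\le t\le1.
\]
Let $F_t$ be this matrix with all entries for $|z'-S_tz|_\infty>n$ set to zero. By the Schur test, $F_t\approx\Mc(U_0(t))$. Consequently, $\|F_t\|\le1+Ce^{-cn^2}$, and
\begin{align}\label{eq:group}
 F_{t_1}\cdots F_{t_s}\approx F_{t_1+\dots+t_s}\qquad\text{if } s=\Oc(n),\quad t_1+\dots+t_s\le1 .
\end{align}

\subsection{Levels and widths}
The \emph{level} $\ell(z)\in\N^N$ has as its $l$th entry the least $j\in\N$ with $|z_l|_\infty\le n2^j$. For $0\le s\le n$, let $\chi_s$ be the coordinate projection onto $\{z:|\ell(z)|\le s\}$. This set has $\lesssim4^{ds}$ points. Let $w$ be the diagonal matrix with entries
\[
 w(z)=4^{\beta\min(|\ell(z)|,\,n)}.
\]
We work with $2\pi$-periodic matrix functions $X(t)$ on $\ell^2(Z)$, represented by their Fourier coefficients $X^\omega_{z'z}$, $\omega\in\Z$. We put $\|X\|=\sup_t\|X(t)\|$ and measure errors in the weaker norm $\|X\|_w=\|Xw^{-1}\|$. For $0\le s\le n$,
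\begin{align}\label{eq:weak}
 \|X\|\le\eps^{-1}\|X\|_w,\qquad\|X\chi_s\|\le4^{\beta s}\|X\|_w,\qquad\|X(I-\chi_s)\|_w\le4^{-\beta s}\|X\|.
\end{align}
We say that $X$ has \emph{width} $m\in\N^{N+1}$ if $X^\omega_{z'z}=0$ unless $|\omega|\le4^{dm_0}$ and $|z_l'-z_l|_\infty\le n2^{m_l}$ for all $l$. In analogy with \eqref{eq:class}, we define
\[
 [X]=\inf\Big\{b:\ X=\sum_mX_m,\ \ X_m\text{ has width }m,\ \ \|X_m\|\le b\,4^{-\beta|m|}\Big\}.
\]
To compute such decompositions, we use the de la Vall\'ee Poussin cutoff
\begin{align}\label{eq:eta}
 \eta(y)=\min\{1,(2-|y|)_+\}=\int\rho(x)e^{-ixy}dx,\qquad\rho(x)=\frac{\cos x-\cos2x}{\pi x^2}.
\end{align}
For a vector argument, $\eta$ means the product over the components. Let $P_m$ multiply $X^\omega_{z'z}$ by
\[
 \eta\Big(\frac{\omega}{4^{dm_0}}\Big)\prod_{l=1}^N\eta\Big(\frac{z_l'-z_l}{n2^{m_l}}\Big),\qquad\text{and let}\qquad\Delta_m=\sum_{e\in\{0,1\}^{N+1}}(-1)^{|e|}P_{m-e}.
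\]
Here and below, terms with a negative index are omitted.

\subsection{Doubling in the interaction picture}
Write $U^\circ(t+\tau,t)=U_0(\tau)(I+B_\tau(t))$. Then $B_\tau$ is periodic in the starting time $t$, and the composition law for propagators reads
\begin{align}\label{eq:double}
 I+B_{2\tau}(t)=\big(I+U_0(-\tau)B_\tau(t+\tau)U_0(\tau)\big)\big(I+B_\tau(t)\big).
\end{align}
The discrete version of this conjugation is
\[
 (\alpha_\tau X)(t)=F_\tau^*X(t+\tau)F_\tau,\qquad 0\le\tau\le1 .
\]
It creates no new temporal frequencies. An entry of $X$ at $(z',z)$ contributes to $\lesssim1$ entries $(y',y)$ of $\alpha_\tau X$, and these satisfy
\begin{align}\label{eq:spread}
 |y_l|_\infty\le e^{C\tau}(|z_l|_\infty+n),\qquad|y_l'-y_l|_\infty\le e^{C\tau}(|z_l'-z_l|_\infty+2n).
\end{align}

\section{The fast algorithm}\label{sec:alg}
\subsection{Quadrature for the potential}
For a bounded continuous $f(x,t)$, periodic in $t$, the coefficient $\Mc(f)^\omega_{z'z}$ is an integral over $x$ and $t$. Approximate it by the trapezoidal rule with $4^{dm_0+1}$ points in $t$, and with the grid $(n2^{m_l})^{-1}\Z^d$ in $x_l$. Multiply the result by the factor defining $P_m$. We call the resulting matrix function $Q_mf$, and set
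\begin{align}\label{eq:Vtilde}
 Q^\Delta_m=\sum_{e\in\{0,1\}^{N+1}}(-1)^{|e|}Q_{m-e},\qquad\tilde V=\sum_{|m|\le n}(Q^\Delta_mW)\,\chi_{n-|m|}.
\end{align}
The algorithm keeps only the nodes with $|x-\bar q|_\infty\le n$. This changes each of the $\lesssim\Lambda$ coefficients of $\tilde V$ negligibly, and we use the same symbol for both versions.

\subsection{A reduced matrix product}
We replace the product $X(t)Y(t)$ by
\begin{align}\label{eq:product}
 X\rp Y=\sum_{|m|+|m'|\le n}(\Delta_{m'}X)(\Delta_mY)\,\chi_{n-|m|-|m'|}.
\end{align}

\subsection{Algorithmic description}
Section \ref{sub:accum} provides a number $L=Cn^{\kappa N}\ge1$. Let $\tau_*$ be the largest power of two not exceeding $(3L)^{-2}$, and let
\[
 \tau_0=2^{-\lceil(2\beta+3d)n\rceil},\qquad n'=n-\lceil\beta^{-1}\log_4(2L)\rceil,\qquad\chi=\chi_{n'}.
\]
For $n\ge n_0$, we have $\tau_0\le\tau_*$ and $n'\ge0$. We assume $K+1\le4^{n-N}$. Given $v=\Pi_\Kc\psi_0$, the algorithm is as follows.
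\begin{itemize}
\item[(1)] Compute $\tilde A_{\tau_0}=-i\tau_0\tilde V$.
\item[(2)] For $\tau=\tau_0,2\tau_0,4\tau_0,\dots,\tau_*/2$, compute
\begin{align}\label{eq:rec}
 \tilde A_{2\tau}=\tilde A_\tau+\alpha_\tau\tilde A_\tau+(\alpha_\tau\tilde A_\tau)\rp\tilde A_\tau .
\end{align}
\item[(3)] Compute $y_0\approx\chi Gv$ in the range of $\chi$.
\item[(4)] For $\nu=0,\dots,1/\tau_*-1$, compute $y_{\nu+1}=\chi F_{\tau_*}\big(I+\tilde A_{\tau_*}(\nu\tau_*)\big)y_\nu$.
\item[(5)] Return the coefficients of $\tilde\psi\approx\Pi_\Kc G^*y_{1/\tau_*}$.
\end{itemize}
Steps (1) and (2) do not depend on $\psi_0$. The linear terms in \eqref{eq:rec} are not truncated, which is essential for the error analysis.

\subsection{Computational complexity}
\begin{lemma}\label{lem:cost}
Steps (1), (2) and (4) take $\lesssim\Lambda$ operations.
\end{lemma}
\begin{proof}
\textit{Size of the matrices:} For $a\ge1$, let $\Gamma(a)$ be the set of all $(\omega,z',z)$ for which there are $j\in\N^N$ and $m\in\N^{N+1}$ with $|j|+|m|\le n$ and
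\[
 |\omega|\le a4^{dm_0},\qquad|z_l|_\infty\le an2^{j_l},\qquad|z_l'-z_l|_\infty\le an2^{m_l},\quad1\le l\le N.
\]
Then $|\Gamma(a)|\lesssim a^{4D+1}\Lambda$. Both $\tilde V$ and every product $X\rp Y$ are supported in $\Gamma(4)$. By \eqref{eq:spread}, $\alpha_\tau$ maps a support in $\Gamma(a)$ into $\Gamma(e^{C\tau}(a+2))$. There are $\Oc(n)$ doublings, and their step sizes sum to less than $1$. Hence all matrices in Step (2) are supported in $\Gamma(Cn)$ and have $\lesssim\Lambda$ coefficients. We store them in sorted lists, at a cost $\Oc(n)$ per access.

\textit{Step (1):} There are $\lesssim1$ choices of $m$, $e$ and a column level $j$ with $|j|+|m|\le n$. Fix one. There are $\lesssim2^{d|j|}2^{d(|m|-m_0)}$ relevant pairs $(q,q')$. For each pair, the trapezoidal sums depend only on $(\omega,\theta)$. They form a Fourier sum between two equispaced product grids with $\lesssim4^{dm_0}2^{d(|m|-m_0)}$ points. The chirp-$z$ algorithm \cite{RSR69} evaluates a one-dimensional sum of this kind with $s$ points in $\Oc(s\log s)$ operations, and we apply it in each variable. The total is $\lesssim2^{d|j|}4^{d|m|}\le\Lambda$. Writing the entries costs $\lesssim\Lambda$.

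\textit{Step (2):} Applying $\alpha_\tau$ costs $\lesssim1$ per coefficient. The sum \eqref{eq:product} has $\lesssim1$ terms. Each term has $\lesssim4^{d(n-|m|-|m'|)}$ columns $z$. For each $z$, there are $\lesssim4^{d|m|}$ coefficients $(\Delta_mY)^\omega_{z'z}$. For each $z'$, there are $\lesssim4^{d|m'|}$ coefficients $(\Delta_{m'}X)^{\omega'}_{z''z'}$. Forming all products directly costs $\lesssim\Lambda$.

\textit{Step (4):} There are $1/\tau_*\lesssim1$ steps, each of cost $\lesssim\Lambda$.
\end{proof}

\section{Relation to the Hermite basis}\label{sec:hermite}
\begin{lemma}\label{lem:hermite}
Let $K+1\le4^{n-N}$. Then
\[
 \|wGu\|\lesssim\|u\|_\beta,\qquad\|u-\Pi_\Kc u\|\lesssim K^{-\beta}\|wGu\|.
\]
Up to a negligible error, $G\Pi_\Kc$ and its adjoint can be applied in $\lesssim\Lambda$ operations.
\end{lemma}
\begin{proof}
In one variable, let $\zeta=(q-ip)/\sqrt2$ and $r=|\zeta|$. The Bargmann formula (\cite{F89}, Chapter 1) reads
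\begin{align}\label{eq:barg}
 (\varphi_k,g_z)=\frac h{\sqrt{2\pi}}\,e^{-ipq/2}e^{-r^2/2}\frac{\zeta^k}{\sqrt{k!}},\qquad\text{so that}\qquad|(\varphi_k,g_z)|\le e^{-(r-\sqrt k)^2/2}.
\end{align}
The bound follows from $k!\ge(k/e)^k$ and $\log(r/\sqrt k)\le r/\sqrt k-1$.

\textit{First estimate:} Write $u=\sum_{j\in\N^N}u_j$, where $u_j$ collects those $k$ for which $j_l$ is the least integer with $1+|k_l|\le4^{j_l}$, for all $l$. These $k$ satisfy $\langle k\rangle>4^{|j|-N}$, so $\|u_j\|\le C4^{-\beta|j|}\|u\|_\beta$. Let
\[
 Z_j=\{z\in Z:|z_l|_\infty\le n2^{j_l}\text{ for all }l\}.
\]
For $z\notin Z_j$, some scalar variable has $r>n2^{j_l}/\sqrt2$ and $\sqrt k\le2^{j_l}$. If $|j|\le n$, summing the squares of \eqref{eq:barg} shows that $Gu_j$ is negligible outside $Z_j$. Since $w\le4^{\beta n}$, we get $\|wGu_j\|\le C4^{\beta\min(|j|,n)}\|u_j\|$ for all $j$. Summation over $j$ gives the claim.

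\textit{Second estimate:} Let $s$ be the largest integer with $(5dn^2)^N4^s\le K+1$. If $s<0$, then $K\lesssim1$ and the claim is trivial. Otherwise, let $|\ell(z)|\le s$ and $k\notin\Kc$. Then $1+|k_l|>5dn^24^{\ell_l(z)}$ for some $l$. Hence some scalar variable has $\sqrt k>2n2^{\ell_l(z)}\ge2\max(r,n)$. By \eqref{eq:barg}, $(I-\Pi_\Kc)g_z$ is negligible, and so is $(I-\Pi_\Kc)G^*\chi_s$. It remains to use $u\approx G^*Gu$ and $\|(I-\chi_s)Gu\|\le4^{-\beta s}\|wGu\|$.

\textit{Fast transform:} Only blocks with $|j|\le n$ meet $\Kc$. For each of them, it suffices to apply a Kronecker product of $D$ one-dimensional matrices \eqref{eq:barg}, with columns $k<4^{j_l}$ and rows $|z|_\infty\le n2^{j_l}$. We show that one such factor costs $4^{j_l}n^{\Oc(1)}$ operations, using Taylor expansion as in \cite{AD96}.

The $\Oc(n^4)$ rows with $r<n$ are treated directly. For the rows with $b\le r<b+1$, where $b\ge n$ is an integer, all columns with $|k-b^2|>8bn$ are negligible. Write $\zeta=\zeta_0e^{\mu}$ with $|\mu|\le1/(8bn)$, where $\zeta_0$ lies on a polar grid with $\Oc(n)$ radii and $\Oc(bn)$ equispaced angles. In
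\[
 \zeta^k=\zeta_0^k\,e^{b^2\mu}\,e^{(k-b^2)\mu},
\]
replace the last factor by its Taylor polynomial of degree $n^2$. The relative error is negligible. For each radius and each Taylor term, the sums over $k$ at all angles take one FFT of length $\Oc(bn)$. Each row then takes $\Oc(n^2)$ further operations. Summation over $b\le n2^{j_l}$ gives the stated cost. For the adjoint, apply the adjoints of these steps in reverse order.
\end{proof}

\section{Error analysis}\label{sec:error}
\subsection{Preliminaries}
By \eqref{eq:eta}, $P_mX$ is an integral of time translates of $X$ conjugated by diagonal unitary matrices, against a measure of bounded total variation. Therefore,
\begin{align}\label{eq:Delta}
 \|\Delta_mX\|\le C\|X\|.
\end{align}
Moreover, $\Delta_m$ commutes with left and right multiplication by constant diagonal matrices.

\begin{lemma}\label{lem:calc}
Let $[X],[Y]<\infty$ and $0\le\tau\le1$. Then:
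\begin{itemize}
\item[(a)] $\|X\|\le C[X]$, \ $[XY]\le C[X][Y]$, \ and $[\alpha_\tau X]\le C[X]$;
\item[(b)] $X=\sum_m\Delta_mX$ and $\|\Delta_mX\|\le C4^{-\beta|m|}[X]$;
\item[(c)] $\|wXw^{-1}\|\lesssim[X]$ and $\|wF_\tau w^{-1}\|\lesssim1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first bound is a geometric series. A product of matrices of widths $m$ and $m'$ has width $(\max(m_l,m'_l)+1)_l$, so the second follows from \eqref{eq:max} in each component. By \eqref{eq:spread}, $\alpha_\tau$ raises each component of a width by at most a constant, which gives the third.

(b) If $X_r$ has width $r$, then $\Delta_mX_r=0$ unless $m\le r$ componentwise, and $\sum_{m\le r}\Delta_mX_r=P_rX_r=X_r$. Sum over $r$ and use \eqref{eq:Delta}.

(c) Suppose that $w(z')\le Rw(z)$ whenever $Y_{z'z}\ne0$. The weight takes only $n+1$ values. Splitting the rows and columns accordingly gives $\|wYw^{-1}\|\le(n+1)^2R\|Y\|$. For $F_\tau$, we can take $R=C$. For a matrix of width $m$, we have $|\ell(z')|\le|\ell(z)|+|m|+N$, so we can take $R=C4^{\beta\min(|m|,n)}$. Finally, $\sum_m4^{\beta\min(|m|,n)-\beta|m|}\lesssim1$.
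\end{proof}

Delete from $\Mc(W_m)$ all entries outside width $m$. For $|m|\le n$, the change is a negligible multiple of $\|W_m\|_\infty$, by \eqref{eq:entry}, \eqref{eq:contour} and the Schur test. The sum $V$ of these truncated matrices over $|m|\le n$ thus satisfies
\[
 V\approx\Mc(W^\circ),\qquad[V]\le C .
\]
Our reference for the computed matrices is the Dyson series, with integrals taken entrywise,
\[
 A_\tau=\sum_{s\ge1}(-i)^s\int_{0<\sigma_1<\dots<\sigma_s<\tau}(\alpha_{\sigma_s}V)\cdots(\alpha_{\sigma_1}V)\,d\sigma .
\]

\begin{lemma}\label{lem:exact}
For $0\le\tau\le1$, we have $[A_\tau]\le C\tau$, and
\begin{align}
 GU^\circ(t+\tau,t)&\approx F_\tau(I+A_\tau(t))G,\label{eq:prop}\\
 A_{2\tau}&\approx A_\tau+\alpha_\tau A_\tau+(\alpha_\tau A_\tau)A_\tau\qquad(\tau\le1/2).\label{eq:exactrec}
\end{align}
Furthermore, $\|A_{\tau_0}+i\tau_0V\|_w\lesssim\tau_0\eps$.
\end{lemma}
\begin{proof}
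\textit{The series:} By Lemma \ref{lem:calc}(a), the $s$th term satisfies $[\,\cdot\,]\le(C\tau)^s/s!$. The operator $B_\tau$ is given by the same series with $\alpha_\sigma V$ replaced by
\[
 Y_\sigma(t)=U_0(-\sigma)W^\circ(t+\sigma)U_0(\sigma).
\]
Since $\alpha_\sigma V\approx\Mc(Y_\sigma)$ and $G^*G\approx I$, the $s$th terms of $A_\tau$ and $\Mc(B_\tau)$ differ by at most $C^se^{-cn^2}/s!$. Hence $A_\tau\approx\Mc(B_\tau)$. This gives \eqref{eq:prop}, and with \eqref{eq:double} it gives \eqref{eq:exactrec}.

\textit{The first step:} For $\tau=\tau_0$, the terms with $s\ge2$ contribute at most $C\tau_0^2\le C\tau_0\eps$. It remains to show that $\|\alpha_\sigma V-V\|_w\lesssim\eps$ for $\sigma\le\tau_0$. By \eqref{eq:weak}, we only need to consider the $\lesssim\Lambda$ columns with $|\ell(z)|\le n$. On Schwartz functions,
\[
 \partial_\sigma Y_\sigma=U_0(-\sigma)\big(\partial_tW^\circ+i(H_0W^\circ-W^\circ H_0)\big)U_0(\sigma).
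\]
The commutator consists of second derivatives of $W^\circ$, and of first derivatives multiplied by a position or momentum operator. Bernstein's inequality bounds $\partial_tW^\circ$ by $C\Lambda$, and the first and second spatial derivatives by $C2^n$ and $C4^n$. A position or momentum operator applied to $U_0(\sigma)g_z$ gives a vector of norm at most $Cn2^n$. Thus $\|(Y_\sigma-Y_0)g_z\|\lesssim\sigma\Lambda$. Passing to the Hilbert--Schmidt norm, we obtain $\|\Mc(Y_\sigma-Y_0)\chi_n\|\lesssim\tau_0\Lambda^{3/2}\le\eps$.
\end{proof}

\subsection{Error due to quadrature}
\begin{lemma}\label{lem:quad}
$\|\tilde V-V\|_w\lesssim\eps$.
\end{lemma}
\begin{proof}
\textit{Stability of the rules:} We first show that
\begin{align}\label{eq:Qstable}
 \|Q_mf\|\le C\|f\|_\infty .
\end{align}
In time, let $\lambda=4^{dm_0}$. By Poisson summation, the trapezoidal rule followed by the cutoff maps $f(t)$ to
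\[
 \frac\pi2\sum_{\nu\in\Z}f\Big(\frac{\pi\nu}{2\lambda}\Big)\rho\Big(\lambda t-\frac{\pi\nu}2\Big).
\]
This map is bounded in the maximum norm, because $|\rho(x)|\le C/(1+x^2)$. In a scalar space variable with mesh $\delta=1/(n2^{m_l})$, formula \eqref{eq:eta} gives
\[
 \eta(\delta\theta)\,\delta\sum_{x\in\delta\Z}f(x)e^{-(x-\bar q)^2}e^{-i\theta x}=\int\Big(\sum_{x\in\delta\Z}f(x)e^{-(x-\bar q)^2}\rho\Big(\frac{y-x}\delta\Big)\Big)e^{-i\theta y}dy .
\]
Splitting the sum at $|x-\bar q|=|y-\bar q|/2$ bounds the bracket by $C\|f\|_\infty/(1+(y-\bar q)^2)$.

Now fix $t,q,q'$ and apply this in every variable. The corresponding block of $Q_mf(t)$, indexed by $(p',p)$, is $h^{2D}e^{-|q'-q|_2^2/4}$ times a Toeplitz matrix with entries
\[
 \int f^\sharp(y)e^{-i(p'-p)\cdot y}dy,\qquad|f^\sharp(y)|\le C\|f\|_\infty\prod_{\nu=1}^D\big(1+(y_\nu-\bar q_\nu)^2\big)^{-1}.
\]
The norm of this Toeplitz matrix is $(2\pi/h)^D$ times the supremum of the modulus of the $2\pi/h$-periodization of $f^\sharp$. It is thus at most $Ch^{-D}\|f\|_\infty$. Since $\sum_{q'}e^{-|q'-q|_2^2/4}\le Ch^{-D}$, the Schur test over the blocks proves \eqref{eq:Qstable}.

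\textit{Accuracy for band-limited functions:} Let $|r|,|m|\le n$, and consider a coefficient of $Q_mW_r$. If $m_0\ge r_0$, the rule in time, including its cutoff, is exact. If $m_l\ge r_l$, the rule in each scalar variable of $x_l$, including its cutoffs and the factor $e^{-(q'-q)^2/4}$, has a negligible error. This holds uniformly in the remaining variables, for the following two reasons. First, where the cutoffs differ from $1$, the exact value is negligible by \eqref{eq:contour}. Second, where they are nonzero, $|\theta|\le2/\delta$. The aliased frequencies in Poisson's formula then satisfy
\[
 |\theta+2\pi\nu/\delta|-2^{r_l}\ge(2\pi|\nu|-3)\,n,\qquad\nu\in\Z\setminus\{0\},
\]
and \eqref{eq:contour} applies again.

Each one-dimensional rule has bounded total weight, and each $Q_mW_r$ has $2^{\Oc(n)}$ coefficients per row and column. We conclude that $Q_rW_r\approx\Mc(W_r)$. Furthermore, a coefficient of $Q_m^\Delta$ is a tensor product, over $l=0,\dots,N$, of the differences of the rules of levels $m_l$ and $m_l-1$. Hence $Q^\Delta_mW_r\approx0$ if $m_l>r_l$ for some $l$.

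\textit{Summation:} Since $\sum_{m\le r}Q^\Delta_m=Q_r$, these two facts and \eqref{eq:Qstable} give
\[
 \sum_{|m|\le n}Q^\Delta_mW^\circ\approx V,\qquad\|Q^\Delta_mW^\circ\|\le C\sum_{r\ge m}4^{-\beta|r|}\le C4^{-\beta|m|}.
\]
By \eqref{eq:weak}, inserting $\chi_{n-|m|}$ changes each of the $\lesssim1$ terms by at most $C\eps$ in the norm $\|\cdot\|_w$. By \eqref{eq:circ} and \eqref{eq:Qstable}, replacing $W^\circ$ by $W$ adds an error $\lesssim\eps$.
\end{proof}

\subsection{Error due to the reduced product}
\begin{lemma}\label{lem:product}
We have $\|X\rp Y-XY\|_w\lesssim\eps\,[X][Y]$. For arbitrary bounded $X$ and $Y$,
\[
 \|X\rp Y\|_w\lesssim\|X\|\,\|Y\|_w,\qquad\|X\rp Y\|_w\lesssim\|X\|_w\,\|wYw^{-1}\|.
\]
\end{lemma}
\begin{proof}
Expand $XY=\sum_{m,m'}(\Delta_{m'}X)(\Delta_mY)$. By Lemma \ref{lem:calc}(b) and \eqref{eq:weak}, the part of the term $(m,m')$ that is missing from \eqref{eq:product} satisfies
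\[
 \|\cdot\|_w\le C[X][Y]\,4^{-\beta\max(n,\,|m|+|m'|)}.
\]
The sum of these bounds is $\lesssim\eps[X][Y]$. For the other two estimates, write $s=n-|m|-|m'|$ and note that
\[
 (\Delta_{m'}X)(\Delta_mY)\chi_sw^{-1}=(\Delta_{m'}X)\,\Delta_m(Yw^{-1})\,\chi_s=\Delta_{m'}(Xw^{-1})\,\Delta_m(wYw^{-1})\,\chi_s .
\]
Now apply \eqref{eq:Delta} to each of the $\lesssim1$ terms.
\end{proof}

\subsection{Error accumulation under doubling}\label{sub:accum}
\begin{theorem}\label{thm:double}
There is $L=Cn^{\kappa N}\ge1$ such that the recursion \eqref{eq:rec} satisfies
\[
 \|\tilde A_\tau-A_\tau\|_w\le2L\,\tau\eps
\]
for all powers of two $\tau$ with $\tau_0\le\tau\le(3L)^{-2}$.
\end{theorem}
\begin{proof}
In this proof, $\tau$, $\sigma$ and $\sigma'$ denote powers of two in $[\tau_0,1/2]$. Let $E_\tau=\tilde A_\tau-A_\tau$, and define $e_\tau$ by $\|E_\tau\|_w=\tau\eps e_\tau$. Lemmas \ref{lem:exact} and \ref{lem:quad} give $e_{\tau_0}\lesssim1$.

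\textit{Error of one doubling:} Subtracting \eqref{eq:exactrec} from \eqref{eq:rec}, we find $E_{2\tau}=(1+\alpha_\tau)E_\tau+R_\tau$ with
\[
 R_\tau\approx\big((\alpha_\tau A_\tau)\rp A_\tau-(\alpha_\tau A_\tau)A_\tau\big)+(\alpha_\tau E_\tau)\rp A_\tau+(\alpha_\tau\tilde A_\tau)\rp E_\tau .
\]
We apply the three estimates of Lemma \ref{lem:product} in the norm $\|\cdot\|_w$. The first term is $\lesssim\tau^2\eps$, since $[A_\tau]$ and $[\alpha_\tau A_\tau]$ are at most $C\tau$. The second is $\lesssim\tau^2\eps e_\tau$, since Lemma \ref{lem:calc}(c) gives $\|\alpha_\tau E_\tau\|_w\lesssim\|E_\tau\|_w$ and $\|wA_\tau w^{-1}\|\lesssim\tau$. The third is $\lesssim\tau^2\eps(1+e_\tau)e_\tau$, since $\|\tilde A_\tau\|\le C\tau+\tau e_\tau$ by \eqref{eq:weak}. The negligible remainder is at most $C\tau_0^2\eps$. Hence
\begin{align}\label{eq:R}
 \|R_\tau\|_w\lesssim\tau^2\eps\,(1+e_\tau)^2 .
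\end{align}

\textit{Transport of errors:} Solving the linear recursion gives
\[
 E_\tau=\prod_{\sigma'<\tau}(1+\alpha_{\sigma'})\,E_{\tau_0}+\sum_{\sigma<\tau}\ \prod_{\sigma<\sigma'<\tau}(1+\alpha_{\sigma'})\,R_\sigma,
\]
with larger step sizes to the left. We expand the products before estimating. They yield $\tau/\tau_0$ and $\tau/(2\sigma)$ terms, respectively. Apart from the identity, each term is a map $X\mapsto\Phi^*X(\cdot+t)\Phi$, where $t\le1$ and $\Phi$ is a product of $\Oc(n)$ matrices $F_{\sigma'}$. By \eqref{eq:group}, $\Phi\approx F_t$. Lemma \ref{lem:calc}(c) then gives
\[
 \|w\Phi w^{-1}\|\le\|wF_tw^{-1}\|+\eps^{-1}\|\Phi-F_t\|\lesssim1 .
\]
Thus each term has norm $\lesssim1$ with respect to $\|\cdot\|_w$, regardless of the number of its factors.

\textit{Induction:} Together with \eqref{eq:R}, this shows that, for some $L=Cn^{\kappa N}\ge1$,
\[
 e_\tau\le L\Big(1+\sum_{\sigma<\tau}\sigma(1+e_\sigma)^2\Big).
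\]
Let $\tau\le(3L)^{-2}$, and suppose that $e_\sigma\le2L$ for all $\sigma<\tau$. Then the sum is at most $\tau(3L)^2\le1$, and so $e_\tau\le2L$.
\end{proof}

\subsection{Global error}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Regularity:} By \eqref{eq:prop}, Lemma \ref{lem:calc}(c) and Lemma \ref{lem:hermite},
\begin{align}\label{eq:reg}
 \|wGU^\circ(t,0)u\|\lesssim\|u\|_\beta,\qquad0\le t\le1 .
\end{align}

\textit{Stability:} Let $\tau=\tau_*$. Theorem \ref{thm:double}, \eqref{eq:weak} and the choice of $n'$ give $\|E_\tau\chi\|\le2L\tau4^{-\beta(n-n')}\le\tau$. Hence the step matrices
\[
 T_\nu=\chi F_\tau(I+\tilde A_\tau(\nu\tau))\chi
\]
have norm at most $1+C\tau$. Any product of at most $1/\tau$ of them has norm at most $C$.

\textit{Consistency:} Let $u_\nu=GU^\circ(\nu\tau,0)v$. By \eqref{eq:prop},
\[
 \chi u_{\nu+1}-T_\nu\chi u_\nu\approx\chi F_\tau(I+A_\tau(\nu\tau))(I-\chi)u_\nu-\chi F_\tau E_\tau(\nu\tau)\chi u_\nu .
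\]
We have $\|(I-\chi)u_\nu\|\le4^{-\beta n'}\|wu_\nu\|$ and $\|E_\tau\chi u_\nu\|\le\|E_\tau\|_w\|wu_\nu\|$. Since $4^{-\beta n'}\lesssim\eps$, both are $\lesssim\eps\|v\|_\beta$ by \eqref{eq:reg}. There are only $1/\tau\lesssim1$ steps, so $\|y_{1/\tau}-u_{1/\tau}\|\lesssim\eps\|v\|_\beta$. With $G^*G\approx I$ and \eqref{eq:circ}, we obtain
\[
 \|\tilde\psi-\Pi_\Kc U(1,0)v\|\le Cn^{\kappa_1N}4^{-\beta n}\|v\|_\beta,\qquad\kappa_1=\kappa_1(\beta,d).
\]

\textit{Choice of $n$:} Take the least $n\ge n_0$ with $4^{n-N}\ge K+1$ and $n^{\kappa_1N}4^{-\beta n}\le K^{-\beta}$. Then $4^n\le CK(\log K)^{\kappa_1N/\beta}$, and Lemmas \ref{lem:cost} and \ref{lem:hermite} give the stated cost. Estimate \eqref{eq:main1} follows because $U$ is unitary and $\|\psi_0-v\|\le K^{-\beta}\|\psi_0\|_\beta$. Finally, \eqref{eq:circ}, \eqref{eq:reg} and Lemma \ref{lem:hermite} give $\|(I-\Pi_\Kc)\psi(1)\|\lesssim K^{-\beta}\|\psi_0\|_\beta$, which proves \eqref{eq:main2}.
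\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Optimality of the exponent}
By Theorem \ref{thm:main}, an error $\epsilon$ on the unit ball of $\|\cdot\|_\beta$ costs $\epsilon^{-d/\beta}$ operations, up to logarithmic factors. Standard adversary arguments \cite{TWW88} show that this exponent cannot be improved.

\begin{theorem}\label{thm:lower}
Consider deterministic, possibly adaptive, algorithms that approximate $\psi(T)$ in $L^2$, and let $M\ge1$.
\begin{itemize}
\item[(a)] Fix $W$. If an algorithm uses at most $M$ linear functionals of $\psi_0$, its worst-case error over $\|\psi_0\|_\beta\le1$ is at least $cM^{-\beta/d}$.
\item[(b)] Fix $\psi_0=\varphi_0$ and $\gamma>0$. If an algorithm uses at most $M$ values of $W$, its worst-case error over the $x$-independent potentials in $\Wc^\gamma(B)$ is at least $c_\gamma M^{-\gamma/d}$.
\end{itemize}
\end{theorem}
\begin{proof}
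(a) Choose $K\le CM^{1/d}$ with $|\Kc|>M$. The functionals used for the input $0$ all vanish on some $u$ in the range of $\Pi_\Kc$ with $\|u\|=(K+1)^{-\beta}$. Then $\|u\|_\beta\le1$, and the inputs $\pm u$ produce the same output. Their solutions are at distance $2(K+1)^{-\beta}$.

(b) Split $[0,T]$ into $2M$ equal intervals. At least $M$ of them have no time in their interior that is sampled for the input $W=0$. On each of these, place a rescaled copy of a fixed smooth nonnegative bump with height $aM^{-\gamma/d}$, and call the sum $f$. Then $\|f^{(s)}\|_\infty\le C_saM^{s-\gamma/d}$ for all $s\in\N$. Using $s=0$ and one $s>\gamma/d$ in a Littlewood--Paley decomposition, we get $f\in\Wc^\gamma(B)$ for a small $a$ independent of $M$. The algorithm cannot distinguish $f$ from $0$. The two solutions differ by the factor $\exp(-i\int_0^Tf)$, and $\int_0^Tf$ is of the exact order $aM^{-\gamma/d}$.
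\end{proof}

Part (b) with $\gamma<\beta$ shows that Theorem \ref{thm:main} fails for every order of time smoothness below $\beta/d$, however smooth the potential is in space.

\subsection{Polynomial propagators}
Let $H_0$ be the harmonic oscillator, $W=0$ and $T=\pi$. A Lanczos, Chebyshev or explicit Runge--Kutta propagation with $M<K$ matrix-vector products in total returns $P(H_0)v$ for a polynomial $P$ of degree at most $M$, which may depend on $v$. Take
\[
 v=\sum_{k=0}^{M+1}\binom{M+1}k^{1/2}\varphi_{(k,0,\dots,0)} .
\]
Up to a common phase, $e^{-i\pi H_0}$ multiplies the $k$th term by $(-1)^k$. The difference of order $M+1$ of $P$ vanishes, so $e^{-i\pi H_0}v$ is orthogonal to $P(H_0)v$. The error is therefore at least $\|v\|\ge(M+2)^{-\beta}\|v\|_\beta$. Thus \eqref{eq:main1} requires $M\ge cK$ for large $K$. At $|\Kc|$ operations per product, the total is at least $cK|\Kc|$. For $d=1$, Theorem \ref{thm:main} lowers this worst-case cost from $K^2$ to $K$, up to logarithms.

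\section*{Conclusion}
Consider a quadratic Hamiltonian as in \eqref{eq:S}, a potential in $\Wc^\beta(B)$ and data with $\|\psi_0\|_\beta\le1$, in fixed dimension and over a fixed time. In real arithmetic, the deterministic complexity of computing the solution to accuracy $\epsilon$ is $\epsilon^{-d/\beta}$ up to logarithmic factors. Up to such factors, the whole propagation costs no more than writing down the result in the reduced Hermite basis. The potential needs no higher order of spatial smoothness than the data. We have not addressed bounds that are uniform in the dimension or in the final time, nor choices of the parameters that would make the method efficient in practice.

\end{document}
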